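# A SHORT PROOF OF THE CHARACTERIZATION OF EXCHANGEABLE HOEFFDING-DECOMPOSABLE SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerdjikov, Sariev and Savov have announced a description, through predictive distributions, of all Hoeffding-decomposable infinite exchangeable sequences in a standard Borel space. We give a short, self-contained proof of their theorem. The symmetry of the first three observations yields one identity for the operator that predicts the second observation from the first. This identity forces the operator to be a pointwise mixture of two conditional expectations, and each predictive distribution is then found from a linear equation.

**Key words:** Hoeffding decomposition, exchangeability, predictive distributions, Markov operators, Pólya urns

**2020 Mathematics Subject Classification:** 60G09, 60G25, 62J10

**1. Introduction and preliminaries.** The orthogonal expansion of a symmetric statistic into degenerate $U$-statistics was carried over from i.i.d. to exchangeable observations by G. PECCATI [1], who also showed that it may fail there. The two-valued sequences for which it holds were classified in [2], and examples with three or more values that are neither i.i.d. nor Pólya were found in [3]. The general answer was announced by S. GERDJIKOV, H. SARIEV and M. SAVOV [4]. The proof of their main theorem is only outlined in [4], where it is described as a long calculation. The details are deferred to the working paper [5], which we have not seen, and we know of no other proof.

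This note proves the theorem in full. Proposition 2, Theorem 3 and Corollary 4 below are the results of [4], under the same numbers, and our contribution is the argument. No result of [4] or [5] is used.

Throughout, $(X_n)_{n\ge1}$ is an infinite exchangeable sequence in a standard Borel space $(\mathbb X,\mathcal X)$, and $\nu$ is the law of $X_1$. By de Finetti's theorem [6, Theorem 3.1], the $X_n$ are conditionally i.i.d. given a random probability measure $\tilde P$, which is their common conditional law. We write $\mathbf X_J=(X_j)_{j\in J}$, $\mathbf X_{1:n}=(X_1,\dots,X_n)$ and $\nu(f)=\int f\,d\nu$. The inner product of $L^2(\nu)$ is $\langle\cdot,\cdot\rangle$, and $L^2(\mathcal G)$ is the subspace of functions with a $\mathcal G$-measurable version. Identities between functions hold $\nu$-a.e., and those between random variables hold a.s.

A *kernel of order $k$* is a symmetric function $\varphi$ on $\mathbb X^k$ with $\mathbb E[\varphi(\mathbf X_{1:k})^2]<\infty$. It is *degenerate* if $\mathbb E[\varphi(\mathbf X_{1:k})\mid\mathbf X_{1:k-1}]=0$, the expectation being unconditional for $k=1$. For $n\ge k$, put

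$$U_n\varphi=\sum_{J\subseteq\{1,\dots,n\},\ |J|=k}\varphi(\mathbf X_J),$$

and let $SU_k(\mathbf X_{1:n})$ be the space of all such sums, with $SU_0=\mathbb R$. These spaces increase with $k$, since

$$U_n(U_k\psi)=(n-k+1)\,U_n\psi\qquad\text{for }\psi\text{ of order }k-1. \tag{1}$$

They are also closed, as shown in [1]. Indeed, $\varphi(\mathbf X_J)$ and $\varphi(\mathbf X_{J'})$ are conditionally i.i.d. given $(\tilde P,\mathbf X_{J\cap J'})$. Their product therefore has nonnegative mean, and $\mathbb E[(U_n\varphi)^2]\ge\mathbb E[\varphi(\mathbf X_{1:k})^2]$. Consequently, the square-integrable symmetric functions of $\mathbf X_{1:n}$ form the orthogonal sum of $\mathbb R$ and the spaces

$$SH_k(\mathbf X_{1:n})=SU_k(\mathbf X_{1:n})\cap SU_{k-1}(\mathbf X_{1:n})^\perp,\qquad k=1,\dots,n.$$

**Definition 1** (Peccati [1])**.** The sequence is *Hoeffding-decomposable* if, for all $1\le k\le n$,

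$$SH_k(\mathbf X_{1:n})=\{U_n\varphi:\varphi\text{ is a degenerate kernel of order }k\}.$$

**2. Additive predictions and the main theorem.** For $n\ge1$, consider the following condition.

$(\mathrm A_n)$ *For every $f\in L^2(\nu)$ there is $\phi\in L^2(\nu)$ such that $\mathbb E[f(X_{n+1})\mid\mathbf X_{1:n}]=\sum_{i=1}^n\phi(X_i)$.*

Allowing an additive constant on the right, as in [4], changes nothing, since it can be absorbed into $\phi$.

**Proposition 2.** *The sequence $(X_n)_{n\ge1}$ is Hoeffding-decomposable if and only if $(\mathrm A_n)$ holds for all $n$.*

The assumption $SH_k(\mathbf X_{1:n})\ne\{0\}$ made in [4] is not needed. The first half of the proof follows a hint in [4], and the second verifies a form of the weak independence of [1].

*Proof.* Assume Hoeffding decomposability. Let $f\in L^2(\nu)$, and let $\varphi$ be degenerate of order $k$, with $2\le k\le n$. Then $U_{n+1}\varphi$ is orthogonal to $U_{n+1}f$, so by exchangeability it is orthogonal to $f(X_{n+1})$. The terms of $U_{n+1}\varphi$ that involve $X_{n+1}$ are orthogonal to $f(X_{n+1})$ by degeneracy. Hence so is the sum of the others, which is $U_n\varphi$. The symmetric statistic $\mathbb E[f(X_{n+1})\mid\mathbf X_{1:n}]$ is thus orthogonal to $SH_k(\mathbf X_{1:n})$ for all $k\ge2$. It therefore lies in $SU_1(\mathbf X_{1:n})$, which is $(\mathrm A_n)$.

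Conversely, assume $(\mathrm A_n)$ for all $n$. If $|f|\le C$, then $|\phi|\le C/n$, as we see by applying $\mathbb P(X_1,\dots,X_n\in B)=\mathbb E[\tilde P(B)^n]\ge\nu(B)^n$ to $B=\{\pm\phi>C/n\}$. Let $\varphi$ be degenerate of order $k$. We claim that

$$\mathbb E\Big[\varphi(\mathbf X_{1:k})\prod_{j\in J}f_j(X_j)\Big]=0\qquad\text{whenever }|J|<k\text{ and the }f_j\text{ are bounded.}$$

For $J\subseteq\{1,\dots,k\}$ this follows from degeneracy. If $m=\max J>k$, conditioning on $\mathbf X_{1:m-1}$ replaces $f_m(X_m)$ by $\sum_{i<m}\phi(X_i)$ with $\phi$ bounded, and the claim follows by induction on $m$. Such products span a dense subspace of the square-integrable functions of $\mathbf X_J$. By exchangeability, then, $U_n\varphi\in SH_k(\mathbf X_{1:n})$.

Finally, let $U_n\varphi\in SH_k(\mathbf X_{1:n})$, where $\varphi$ is any kernel of order $k$. Project $\varphi(\mathbf X_{1:k})$ onto $SU_{k-1}(\mathbf X_{1:k})$ to write $\varphi=\varphi_0+U_k\psi$. The remainder $\varphi_0$ is orthogonal to every symmetric square-integrable function of $\mathbf X_{1:k-1}$, so it is degenerate. By (1) and the preceding paragraph, $U_n\varphi-U_n\varphi_0$ lies both in $SU_{k-1}(\mathbf X_{1:n})$ and in its orthogonal complement. Thus $U_n\varphi=U_n\varphi_0$. ∎

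We turn to the main theorem, whose proof is independent of Proposition 2.

**Theorem 3.** *For an infinite exchangeable sequence $(X_n)_{n\ge1}$ in a standard Borel space, with $X_1\sim\nu$, the following are equivalent.*

*1) For every $n\ge1$, some linear operator $\Lambda_n$ on $L^2(\nu)$ satisfies*

$$\mathbb E[f(X_{n+1})\mid\mathbf X_{1:n}]=\nu(f)+\sum_{i=1}^n\Lambda_nf(X_i),\qquad f\in L^2(\nu).$$

*2) There are measurable maps $\eta:\mathbb X\to\mathbb R$ and $g:\mathbb R\to[0,1]$, and a probability kernel $R$ on $\mathbb X$, such that $\eta(X_1)=\eta(X_2)$ a.s. and, for every $n\ge1$,*

$$\mathbb P(X_{n+1}\in\cdot\mid\mathbf X_{1:n})=\frac{\big(1-g(\eta(X_1))\big)\,\nu(\cdot\mid\sigma(\eta))(X_1)+g(\eta(X_1))\sum_{i=1}^nR_{X_i}(\cdot)}{1+(n-1)g(\eta(X_1))}. \tag{2}$$

*Moreover, 1) can be replaced by "$(\mathrm A_n)$ holds for all $n$", and $R$ can be taken to be a regular conditional distribution for $\nu$ given a $\sigma$-algebra containing $\sigma(\eta)$.*

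Two features of the proof come from the outline in [4]. One is equation (3), a form of the formula for $\Lambda_n$ stated there. The other is the aim of finding a subspace on which the one-step operator is multiplication by a function. Exploiting the symmetry of $(X_2,X_3)$ given $X_1$ is a known device, see [7] and [8, Theorem 7]. For exchangeable measure-valued Pólya sequences, the reinforcement kernel was identified as a conditional distribution in [9]. What makes the present proof short is identity (4) and its use in Steps 2–4.

*Proof.* Let $K_x$ be a regular conditional distribution of $X_2$ given $X_1=x$, and put $Kf(x)=\int f\,dK_x$. The operator $K$ preserves boundedness and $\nu$-integrals, and it is a contraction on $L^1(\nu)$ and on $L^2(\nu)$. It is self-adjoint, because $\langle f,Kh\rangle=\mathbb E[f(X_1)h(X_2)]$. Also $\langle f,Kf\rangle=\mathbb E[\tilde P(f)^2]\ge0$, so $0\le K\le I$ in the sense of quadratic forms.

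Clearly 1) implies $(\mathrm A_n)$ for all $n$. We assume the latter and prove 2). Conditioning $(\mathrm A_n)$ on $X_1$ gives

$$\phi+(n-1)K\phi=Kf, \tag{3}$$

and this equation determines $\phi$, since $K\ge0$.

*Step 1. The basic identity.* Write $[v,w]=v\,Kw-w\,Kv$. We show that

$$K[v,w]=[Kv,Kw],\qquad v,w\in L^2(\nu). \tag{4}$$

Both sides are continuous from $L^2\times L^2$ to $L^1$, so we may take $v$ and $w$ bounded. For $n=2$ and $f=w+Kw$, the solution of (3) is $\phi=Kw$. Hence

$$\begin{aligned}
\mathbb E[(v+Kv)(X_2)\,(w+Kw)(X_3)\mid X_1]
&=\mathbb E\big[(v+Kv)(X_2)\,\big(Kw(X_1)+Kw(X_2)\big)\mid X_1\big]\\
&=\big(Kv\,Kw+K(Kv\,Kw)+K^2v\,Kw+K(v\,Kw)\big)(X_1).
\end{aligned}$$

The left side is symmetric in $v$ and $w$ by exchangeability, and so are the first two terms on the right. The sum of the last two terms is therefore symmetric as well, and this is (4).

*Step 2. Two conditional expectations.* Let $\mathcal M$ be the closure of the range of $K-K^2$, a subspace invariant under $K$. If $f\in\mathcal M^\perp=\ker(K-K^2)$, then $f-Kf\in\ker K$ and $Kf\in\ker(I-K)$. We thus have an orthogonal decomposition

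$$L^2(\nu)=\ker K\oplus\ker(I-K)\oplus\mathcal M. \tag{5}$$

Let $\mathcal G$ be the $\sigma$-algebra generated by the functions $Kv$, with $v$ bounded. The range of $K$ lies in $L^2(\mathcal G)$, so $L^2(\mathcal G)^\perp\subseteq\ker K$. Conversely, if $Kw=0$ and $v$ is bounded, then (4) reads $K(w\,Kv)=0$. By iteration, every product $w\,Kv_1\cdots Kv_m$ with bounded $v_i$ belongs to $\ker K$, and so has integral zero. The monotone class theorem gives $w\perp L^2(\mathcal G)$. Hence

$$\ker(I-K)\oplus\mathcal M=(\ker K)^\perp=L^2(\mathcal G).$$

Next, $\mathbb E[(h(X_1)-h(X_2))^2]=2\langle h,(I-K)h\rangle$ and $I-K\ge0$. So $h\in\ker(I-K)$ if and only if $h(X_1)=h(X_2)$ a.s. Take a dense sequence of $\mathcal G$-measurable functions $h_j$ in $\ker(I-K)$, and let $\eta$ be the image of $(h_1,h_2,\dots)$ under a Borel isomorphism $\mathbb R^{\mathbb N}\to\mathbb R$. Then $\eta(X_1)=\eta(X_2)$ a.s., and each $h_j$ is $\sigma(\eta)$-measurable. Therefore

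$$\ker(I-K)=L^2(\sigma(\eta)).$$

Let $N$ and $R$ be regular conditional distributions for $\nu$ given $\sigma(\eta)$ and $\mathcal G$, respectively. As operators, $N$ and $R-N$ are the orthogonal projections onto the last two summands of (5).

*Step 3. The bracket vanishes on $\mathcal M$.* To the monomial $r^is^jt^k$ attach the trilinear form

$$(u,v,w)\mapsto\nu(K^iu\cdot K^jv\cdot K^kw)$$

on bounded functions, and extend this assignment linearly to polynomials in $r,s,t$. Let $\mathcal J$ be the set of polynomials whose form is identically zero. It is an ideal, since multiplying by a variable amounts to applying $K$ to the corresponding argument. It is also stable under permutations of the variables.

By (4) and self-adjointness, $\nu(Ku\cdot[v,w])=\nu(u\cdot[Kv,Kw])$. This says that

$$p(r,s,t):=(t-s)(r-st)\in\mathcal J.$$

Summing over cyclic permutations, we get

$$(t-s)(r-s)(r-t)=-p(r,s,t)-p(s,t,r)-p(t,r,s)\in\mathcal J.$$

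Modulo $p$, we may replace $r$ by $st$ in any multiple of $t-s$. Hence

$$(t-s)(st-s)(st-t)=(t-s)(s-s^2)(t-t^2)\in\mathcal J.$$

In other words, $\nu\big(u\cdot[(K-K^2)v,(K-K^2)w]\big)=0$ for all bounded $u,v,w$. By continuity,

$$v\,Kw=w\,Kv,\qquad v,w\in\mathcal M. \tag{6}$$

*Step 4. The form of $K$.* Let $(v_j)$ be a dense sequence in $\mathcal M$. Define a $\mathcal G$-measurable function $c$ by $c=Kv_j/v_j$ on the set where $v_j$ is the first nonzero term, and $c=0$ on the set where all terms vanish. Every element of $\mathcal M$ vanishes on the latter set, so (6) gives

$$Kv=cv,\qquad v\in\mathcal M.$$

Since $2K-I$ is a contraction, the functions $(2c-1)^mv_j=(2K-I)^mv_j$ stay bounded in $L^2(\nu)$ as $m\to\infty$. Hence $0\le c\le1$.

For $v\in\mathcal M$ we have $\langle c,v\rangle=\nu(Kv)=\langle1,v\rangle=0$, because $1\in\ker(I-K)$. Thus $c$ lies in $L^2(\mathcal G)$ and is orthogonal to $\mathcal M$. By Step 2, $c=g\circ\eta$ for some measurable $g:\mathbb R\to[0,1]$. We now know $K$ on each summand of (5), and obtain

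$$K=N+c\,(R-N)=(1-c)N+cR. \tag{7}$$

*Step 5. The predictive distributions.* Equation (3) shows that $\phi$ is in the range of $K$, so $R\phi=\phi$. Applying $N$ to (3) and using $NK=N$, we find $N\phi=Nf/n$. By (7), then, $K\phi=(1-c)Nf/n+c\phi$. Substituting this and (7) into (3) gives

$$\phi=\frac{(1-c)Nf/n+c\,Rf}{1+(n-1)c}. \tag{8}$$

The functions $c$ and $Nf$ are $\sigma(\eta)$-measurable, so each takes a.s. the same value at $X_1,\dots,X_n$. Hence $\sum_{i=1}^n\phi(X_i)$ is the integral of $f$ against the right side of (2). Letting $f$ run through the indicators of a countable generating $\pi$-system proves 2).

*The converse.* Assume 2), and put $c=g\circ\eta$ and $N=\nu(\cdot\mid\sigma(\eta))$. For $n=1$, (2) says that $cR=K-(1-c)N$, so $cR$ is a bounded operator on $L^2(\nu)$. Thus (8) defines a linear operator $f\mapsto\phi$ on $L^2(\nu)$. As in Step 5, $\sum_{i=1}^n\phi(X_i)$ is the integral of $f$ against the right side of (2). So 1) holds with $\Lambda_nf=\phi-\nu(f)/n$. ∎

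Steps 1–4 use only $(\mathrm A_2)$. The remaining conditions enter only in Step 5, through the linear equation (3).

**3. Mixtures of measure-valued Pólya sequences.** Let $\theta>0$, let $\mu$ be a probability measure on $\mathbb X$, and let $R$ be a probability kernel. In the terminology of [9], a sequence is an $\mathrm{MVPS}(\theta,\mu,R)$ if its first term has law $\mu$ and its predictive distributions are

$$\frac{\theta\mu+\sum_{i=1}^nR_{X_i}}{\theta+n},\qquad n\ge1.$$

Theorem 3 exhibits every Hoeffding-decomposable sequence as a mixture of such sequences and i.i.d. ones.

**Corollary 4.** *Let $(X_n)_{n\ge1}$ satisfy the equivalent conditions of Theorem 3, let $\eta,g,R$ be as constructed in its proof, and put $\nu_m=\nu(\cdot\mid\eta=m)$. For $\nu\circ\eta^{-1}$-a.e. $m$ we have $g(m)<1$, and conditionally on $\eta(X_1)=m$ the sequence is*

- *i.i.d. with law $\nu_m$, if $g(m)=0$;*
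- *an exchangeable $\mathrm{MVPS}(\theta_m,\nu_m,R)$ with $\theta_m=(1-g(m))/g(m)$, if $g(m)>0$.*

*Proof.* By (5) and Step 4, $K-K^2=c(1-c)(R-N)$, so every element of $\mathcal M$ vanishes on $\{c=1\}$. By the definition of $c$, this set is $\nu$-null.

The variable $\eta(X_1)$ is a function of $X_1$ and is a.s. unchanged by finite permutations of the sequence. Conditioning on $\eta(X_1)=m$ therefore preserves exchangeability and the predictive distributions (2), and it gives $X_1$ the law $\nu_m$. If $g(m)=0$, then (2) equals $\nu_m$. Otherwise, divide its numerator and denominator by $g(m)$. ∎

As observed in [4], the prior can now be read off from the stick-breaking representation of [8, Theorem 9] and [9, Theorem 3.9]. The latter states that the directing random measure of an exchangeable $\mathrm{MVPS}(\theta,\mu,R)$ has the law of

$$\sum_{j\ge1}W_j\prod_{i<j}(1-W_i)\,R_{Z_j},$$

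where the $W_j\sim\mathrm{Beta}(1,\theta)$ and $Z_j\sim\mu$ are all independent. Given $\eta(X_1)=m$, the measure $\tilde P$ thus has this law with $(\theta,\mu)=(\theta_m,\nu_m)$ when $g(m)>0$, and it equals $\nu_m$ when $g(m)=0$.
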